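# Worst-Case Accuracy Limits of Separable Likelihoods in Fusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable likelihoods approximate a multi-sensor likelihood using the outputs of single-sensor Bayesian filters. We ask how small their Kullback–Leibler error per time step can be in the worst case over the state dynamics, with no restriction on the state dimension. For $N$ sensors observing a common $d$-dimensional signal in independent Gaussian noise, we show that the answer is a wiretap secrecy capacity, equal to $(d/2)\log N$ for identical sensors. In particular, the quad-term likelihood of Üney, Mulgrew and Clark is minimax optimal for two identical Gaussian sensors. A corresponding result holds for finite-alphabet sensors with positive likelihoods when the filters are allowed an arbitrarily small error. For linear Gaussian dynamics and identical sensors, the limit falls to $d/2$ times the logarithm of Specht's ratio. For a pair this is $0.0298d$ nats, less than a third of the worst-case error of the quad-term. We attain it with a closed-form update that needs no cross-covariances and keeps its guarantee whenever the noise covariances are proportional. The lower bounds allow any fixed window of raw measurements and any fixed number of memory bits.

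## I. Introduction

The likelihood of a latent parameter in a multi-sensor state space model is a product of predictive densities, each conditioned on the histories of all sensors. In many fusion networks, however, each node filters its own measurements and communicates the result. This motivates approximations built from local filtering distributions.

Üney, Mulgrew and Clark introduced two such approximations, the dual-term [2] and the quad-term [1] separable likelihoods. They bounded the Kullback–Leibler divergence (KLD) of the quad-term by conditional mutual informations, and argued that it improves on the dual-term for comparable sensors. Their analysis leaves open how much a further change of formula could gain.

Related questions have been studied for state estimation. Fusing the latest local Kalman estimates is generally inferior to centralised filtering, and the loss has been evaluated for particular motion models [3], [4]. It disappears if the fusion node runs its own full-order recursion [5], or if the local filters are replaced by filters designed for the whole network [6]. Lower bounds for arbitrary combination rules are known for local maximum likelihood estimates [7] and for forecasts with an unknown information structure [8]. These results do not give the worst-case error of a separable likelihood in a known dynamic model.

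In this work, we find that error in three settings.

1. For additive Gaussian sensors and arbitrary dynamics, it is the high-power secrecy capacity of a wiretap channel [9], [10] whose receiver sees all sensors and whose eavesdroppers see one each. The quad-term attains it for an identical pair.
2. For finite-alphabet sensors with positive likelihoods, it is again the secrecy capacity, in the limit of a vanishing worst-case error in the local filters.
3. For linear Gaussian state space (LGSS) models with identical sensors, it is $(d/2)\log \mathrm{Sp}(N)$, where $\mathrm{Sp}$ is Specht's ratio [11]. Here the quad-term is suboptimal, and we give an optimal replacement.

The first lower bound adapts lattice hashing from secret key generation [12]. Secrecy alone would not suffice, because an almost uniform posterior can encode a whole measurement history in its small fluctuations. We use the lattice to make each local posterior an exact function of a coset, and show that all the cosets together reveal almost nothing. The LGSS lower bound uses a bank of undamped oscillators.

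Section II defines the problem. Section III treats arbitrary dynamics and Section IV treats LGSS models. Section V compares the limits with the quad-term, and Section VI concludes.

## II. Problem Definition

### A. Probabilistic model

Let $X_k$ be a time-homogeneous Markov chain on a standard Borel space, and let the signal $Y_k$ be a fixed function of $X_k$. We call the chain together with this function the *dynamics*. Given the chain, sensors $i=1,\dots,N$, with $N\ge2$, collect independent measurements $Z^i_k\sim g_i(\cdot|Y_k)$. We write $Z_k=(Z^1_k,\dots,Z^N_k)$, and $Z_k^{-i}$ for $Z_k$ without its $i$th entry. The local filtering distribution $\pi^i_k$ is the law of $X_k$ given $Z^i_{1:k}$.

The latent parameter is fixed at its true value and omitted from the notation. Any data associations are taken as known. Logarithms are natural.

*Gaussian sensors* satisfy $Z_k^i=Y_k+V_k^i\in\mathbb R^d$ with $V^i_k\sim\mathcal N(0,R_i)$ and $R_i\succ0$. For these sensors, define
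$$
R=\Big(\sum_iR_i^{-1}\Big)^{-1},\qquad \bar Z_k=R\sum_iR_i^{-1}Z_k^i,\qquad \Delta_k=(Z^i_k-Z^N_k)_{i<N}.
$$
The map $Z_k\mapsto(\bar Z_k,\Delta_k)$ preserves volume. We have $\bar Z_k=Y_k+\bar V_k$ with $\bar V_k\sim\mathcal N(0,R)$, and the $\Delta_k$ are i.i.d. and independent of $(X,\bar V)$. Hence
$$
p(Z_k|Z_{1:k-1})=p(\Delta_k)\,p(\bar Z_k|\bar Z_{1:k-1}).\tag{1}
$$

### B. Statement of the problem

**Definition 2.1.** An *$(L,B)$-separable likelihood* is a product $\prod_kq_k(Z_k|U_k)$ of probability densities, where
$$
U_k=\big((\pi^i_{k-L-1:k-1})_{i\le N},\ Z_{k-L:k-1},\ M_k\big).
$$
The register $M_k\in\{0,1\}^B$ starts at a constant, and $M_{k+1}$ is a function of $(U_k,Z_k)$. Entries with non-positive time indices are omitted. The densities and register updates are arbitrary measurable functions, and may depend on $k$ and on the entire model.

We measure accuracy by the KLD per step,
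$$
\mathcal E_t=\frac1t\sum_{k=1}^tD_k,\qquad D_k=E\log\frac{p(Z_k|Z_{1:k-1})}{q_k(Z_k|U_k)}\ge0 .
$$

For a probability vector $\beta$, the *geometric pool* is
$$
q_k(Z_k)\ \propto\ \prod_i p(Z_k|Z^i_{1:k-1})^{\beta_i}.\tag{2}
$$
The quad-term update of [1], with its exact normalising constant, is (2) with $N=2$ and $\beta=(1/2,1/2)$. Both (2) and the dual-term update are $(0,0)$-separable.

Our lower bounds rest on the following observation.

**Lemma 2.2.** Let $W$ be a function of $Z_{1:a-1}$. Suppose that, for $a\le k\le b$, every entry of $U_k$ except $M_k$ is a function of $(W,Z_{a:k-1})$. Then
$$
\sum_{k=a}^bD_k\ \ge\ I(Z_{a:b};Z_{1:a-1}|W)-B\log2 .
$$

**Proof.** By induction, $U_k$ is a function of $(W,M_a,Z_{a:k-1})$. Thus $\prod_{k=a}^bq_k$ is a conditional density for $Z_{a:b}$ given $(W,M_a)$. The true conditional density minimises the KLD, so the sum is at least $I(Z_{a:b};Z_{1:a-1}|W,M_a)$. Since $M_a$ is a function of $Z_{1:a-1}$, conditioning on it reduces the information by at most $H(M_a)\le B\log2$. ∎

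## III. Separable Likelihoods Under Arbitrary Dynamics

### A. Gaussian sensors

Define
$$
C_G=\tfrac12\min_i\log\det(R_iR^{-1}).
$$
This is the limit of the secrecy rate $\min_i[I(Y;Z)-I(Y;Z^i)]$ for $Y\sim\mathcal N(0,\sigma^2I)$ as $\sigma\to\infty$.

**Theorem 3.1.** Fix any Gaussian sensors.

(i) If $\beta$ is supported on the sensors minimising $\det R_i$, then (2) satisfies $\mathcal E_t\le C_G$ for all dynamics and all $t$.

(ii) For all $L$, $B$ and $\epsilon>0$, there are dynamics under which every $(L,B)$-separable likelihood satisfies $\liminf_t\mathcal E_t\ge C_G-\epsilon$.

The two parts are proved in Appendices A and B. For identical sensors, $C_G=(d/2)\log N$ and every $\beta$ is optimal. In the worst case, therefore, access to all $N$ local filters is worth no more than access to one.

The theorem also shows that the bound in [1, Proposition 4.1] is tight in a strong sense. For an identical Gaussian pair, Appendix A shows that the time average of that bound is at most $C_G$. By (ii), no separable likelihood can guarantee an error below a fixed fraction $c<1$ of it.

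### B. Finite-alphabet sensors

Now let the signal and measurement alphabets be finite, with $\gamma=\min_{y,z}\prod_ig_i(z^i|y)>0$. Define
$$
C_F=\max_{P_Y}\min_i I(Y;Z|Z^i).
$$
This is the secrecy capacity of a degraded compound wiretap channel [10].

We call filters $\tilde\pi^i_k$ *$\delta$-accurate* if each is a function of $Z^i_{1:k}$ and its expected total variation distance from $\pi^i_k$ is at most $\delta$. In the next theorem they replace $\pi^i_k$ in Definition 2.1 and in the computation of (2).

**Theorem 3.2.** Fix finite-alphabet sensors with $\gamma>0$.

(i) There is a $\beta$ such that (2) satisfies $\mathcal E_t\le C_F+\delta/\gamma$ for all dynamics, all $t$ and all $\delta$-accurate filters. For identical sensors, any $\beta$ will do.

(ii) For all $L$, $B$ and $\epsilon,\delta>0$, there are finite-state dynamics and $\delta$-accurate filters for which every $(L,B)$-separable likelihood satisfies $\liminf_t\mathcal E_t\ge C_F-\epsilon$.

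The proofs are in Appendices A and C. Part (ii) requires $\delta>0$, whereas Theorem 3.1 holds for exact filters.

## IV. A Minimax Separable Likelihood for LGSS Models

Consider Gaussian sensors and LGSS dynamics: $X_1$ is Gaussian, $X_{k+1}|X_k\sim\mathcal N(FX_k,Q)$ with $Q\succeq0$, and $Y_k=HX_k$. The limit is now governed by Specht's ratio
$$
\mathrm{Sp}(r)=\max_{0\le p\le1}\frac{1-p+pr}{r^{p}}=\frac{(r-1)\,r^{1/(r-1)}}{e\log r},\qquad r>1.\tag{3}
$$

### A. The square-root update

Suppose the noise covariances are proportional. Equivalently, $R_i=R/w_i$ with $w_i>0$ and $\sum_iw_i=1$. Let $\hat z^i_k$ and $\Sigma^i_k$ be the predicted measurement and innovation covariance of the $i$th Kalman filter. We propose
$$
q_k(Z_k)=p(\Delta_k)\,\mathcal N(\bar Z_k;\mu_k,G_k^{-2}),\tag{4}
$$
where, with symmetric square roots,
$$
G_k=\sum_i\alpha_i(\Sigma^i_k)^{-1/2},\qquad \mu_k=G_k^{-1}\sum_i\alpha_i(\Sigma_k^i)^{-1/2}\hat z^i_k .
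$$

The constants $\alpha_i>0$ depend only on $w$. For $N\ge3$, set
$$
\alpha_i^2=\frac{w_i^2\log(1/w_i)}{1-w_i}.\tag{5}
$$
For $N=2$, let them solve
$$
\alpha_1^2-\alpha_2^2=w_1-w_2,\qquad 2\alpha_1\alpha_2=\eta:=-\sum_iw_i\log w_i.\tag{6}
$$

This update is $(0,0)$-separable. Whereas geometric pooling averages precision matrices, (4) combines their square roots.

### B. Approximation quality

**Theorem 4.1.**

(i) For proportional noise covariances, all LGSS dynamics and all $t$, the update (4) satisfies
$$
\mathcal E_t\le\frac d2\log\mathrm{Sp}(N).
$$

(ii) For identical Gaussian sensors and all $L$, $B$ and $\epsilon>0$, there are LGSS dynamics with orthogonal $F$ under which every $(L,B)$-separable likelihood satisfies
$$
\liminf_t\mathcal E_t\ge\frac d2\log\mathrm{Sp}(N)-\epsilon .
$$

The proofs are in Appendices D and E. The guarantee in (i) does not depend on the state dimension, the signal-to-noise ratio or the relative sensor accuracies. The competitors in (ii) may use the full local state estimates and all their cross-covariances, yet they cannot improve on (4) in the worst case.

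Without proportionality, no bound depending only on $N$ and $d$ is possible. This is so even when the sensors differ only by a rotation.

**Proposition 4.2.** Let $N=d=2$, with noise covariances $\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix}$, $0<\rho<1$. For all $L$, $B$ and $\epsilon>0$, there are LGSS dynamics under which every $(L,B)$-separable likelihood satisfies
$$
\liminf_t\mathcal E_t\ \ge\ \tfrac12\log\frac1{1-\rho^2}-\epsilon\ =\ C_G-\log2-\epsilon .
$$

The proof is in Appendix F.

## V. Example: Identical Sensors

With identical sensors, (4) takes a simple form. The mean of $\bar Z_k$ is the average of the local predictions, and its covariance is the local innovation covariance multiplied by $(N-1)/(N\log N)$. The minimax errors, in nats per step and per signal coordinate, are as follows.

| $N$ | Arbitrary dynamics | LGSS dynamics |
|---|---|---|
| 2 | 0.347 | 0.0298 |
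| 4 | 0.693 | 0.117 |
| 16 | 1.386 | 0.437 |

For a pair, the quad-term attains the first limit. It does not attain the second. Appendix F gives LGSS models on which its error per coordinate approaches $\frac12(\log2-\frac12)\approx0.0966$, about $3.24$ times the minimax value.

The self-localisation example of [1] has four objects in the plane and ten time steps. With known associations, $d=8$ and $t=10$. The pairwise likelihood built from (4) then has a total KLD below $2.39$ nats, whatever the process noise and the common measurement noise.

## VI. Conclusions

We have identified the minimax KLD of separable likelihoods for Gaussian sensors under arbitrary dynamics, and for identical Gaussian sensors under LGSS dynamics. For an identical pair, the quad-term cannot be improved in the first setting. In the second, the square-root update reduces its worst-case error by a factor of more than three and is optimal.

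Our extremal models grow with $L$, $B$ and $1/\epsilon$, so smaller errors may be achievable at a fixed state dimension. The results concern the KLD at the true parameter, as in [1], and do not rank the resulting parameter estimators. Whether Theorem 3.2(ii) holds for exact filters remains open.

## Appendix

### A. Proof of the upper bounds in Theorems 3.1 and 3.2

As in [1], Hölder's inequality shows that the normalising constant of (2) is at most one. Hence $D_k\le\sum_i\beta_iD^i_k$, where $D^i_k$ is the error of the update $p(Z_k|Z^i_{1:k-1})$. For the quad-term, this is the bound of [1, Proposition 4.1].

The product of these single-sensor updates is $p(Z^i_{1:t})\prod_kp(Z_k^{-i}|Z^i_{1:k})$. Therefore
$$
\begin{aligned}
\sum_kD^i_k&=E\log\frac{p(Z^{-i}_{1:t}|Z^i_{1:t})}{\prod_kp(Z_k^{-i}|Z^i_{1:k})}\\
&\le\sum_kE\log\frac{p(Z_k^{-i}|Y_k)}{p(Z_k^{-i}|Z^i_{1:k})}
\ \le\ \sum_kE\log\frac{p(Z_k^{-i}|Y_k)}{r_k(Z_k^{-i}|Z^i_k)}
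\end{aligned}\tag{7}
$$
for any conditional densities $r_k$. The first inequality is convexity of the KLD, since $p(Z^{-i}_{1:t}|Z^i_{1:t})$ is a mixture of the densities $\prod_kp(Z_k^{-i}|Y_k)$. The second is optimality of the true conditional density.

For Gaussian sensors, let $r_k$ give the differences $Z^j_k-Z^i_k$ their true joint law. Writing $h$ for differential entropy, each term of (7) is
$$
h(\Delta_k)-h(V_k^{-i})=h(V_k^i)-h(\bar V_k)=\tfrac12\log\det(R_iR^{-1}).
$$
This proves Theorem 3.1(i).

For finite alphabets, take $r_k=p(Z_k^{-i}|Z_k^i)$. Each term is then
$$
I(Y_k;Z_k|Z^i_k)=H(Z_k|Z_k^i)-H(Z_k^{-i}|Y_k),
$$
which is continuous and concave in the law of $Y_k$. By the minimax theorem, some $\beta$ satisfies $\sum_i\beta_iI(Y;Z|Z^i)\le C_F$ for every $P_Y$. For identical sensors, these informations coincide and any $\beta$ works.

Finally, exact and approximate predictive probabilities are both at least $\gamma$. They differ by at most the total variation distance between the filters. Using $\delta$-accurate filters thus adds at most $\delta/\gamma$ to each $D_k^i$. ∎

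### B. Proof of Theorem 3.1(ii)

*The lattice.* Put $v=\frac12\min_i\log\det(2\pi eR_i)-\epsilon/2$ and $A_i=\sigma^2(\sigma^2I+R_i)^{-1}$. Fix $\sigma$ so large that each of the $N+1$ matrices
$$
\Sigma=\sigma^2I,\quad A_1R_1A_1^T,\ \dots,\ A_NR_NA_N^T
$$
satisfies $\frac12\log\det(2\pi e\Sigma)>v$.

Let $\Lambda\subset\mathbb R^{nd}$ be a lattice of covolume $e^{nv}$, with $n\ge2$. For $V\sim\mathcal N(0,I_n\otimes\Sigma)$ with density $f$, the KLD of $V\bmod\Lambda$ from the uniform law is
$$
\kappa_\Lambda(\Sigma)=E\log\Big(e^{nv}\sum_{\lambda\in\Lambda}f(V+\lambda)\Big).
$$
This is the KL flatness factor of [12], where it is shown to vanish for suitable lattices and isotropic noise. We need one lattice for all $N+1$ covariances.

Siegel's mean value theorem [13] provides a random lattice of this covolume such that $E\sum_{\lambda\ne0}u(\lambda)=e^{-nv}\int u$ for every non-negative integrable $u$. By Jensen's inequality and $\log(1+x)\le x^s/s$ for $0<s\le1$,
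$$
E_\Lambda\kappa_\Lambda(\Sigma)\le E\log\big(1+e^{nv}f(V)\big)\le\frac1s\exp\Big\{ns\Big[v-\tfrac12\log\det(2\pi\Sigma)-\frac{d\log(1+s)}{2s}\Big]\Big\}.
$$
The bracket is negative for small $s$. For all large $n$, we can therefore fix $\Lambda$ such that the $N+1$ flatness factors sum to at most one.

*The dynamics.* The chain carries a clock and repeats independent cycles of $n+L+2$ steps.

- During the first $n$ steps, it emits and stores i.i.d. signals $\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2I)$.
- During the next $L+1$ steps, it retains only $S=\xi\bmod\Lambda$ and emits zero.
- At the last step, it emits $\phi(S)$, where $\phi$ is chosen below.

We index time within a cycle, and write $a=n+L+2$.

*What the local filters retain.* The posterior of $\xi$ at sensor $i$ is Gaussian, with deterministic covariance and mean $m^i=(I_n\otimes A_i)Z^i_{1:n}$. Its image modulo $\Lambda$ depends only on $m^i\bmod\Lambda$. Lemma 2.2 thus applies to the single step $a$, with $W$ consisting of these $N$ cosets and the pure-noise measurements $Z_{n+1:a-1}$.

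Given $\xi$, the cosets are independent translates of $(I_n\otimes A_i)V^i_{1:n}\bmod\Lambda$. Comparing their conditional law with the product of uniform laws gives
$$
I(Z_a;W)\le I(\xi;W)\le\sum_i\kappa_\Lambda(A_iR_iA_i^T).\tag{8}
$$

*What the joint history retains.* Reduction modulo $\Lambda$ cannot increase differential entropy, so $h(S|\bar Z_{1:n})\le h(\xi|\bar Z_{1:n})\le h(\bar V_{1:n})$. Also $h(S)=nv-\kappa_\Lambda(\sigma^2I)$. Hence
$$
I(S;\bar Z_{1:n})\ge n(C_G-\epsilon/2)-\kappa_\Lambda(\sigma^2I).\tag{9}
$$

This finite mutual information is the supremum of its values over finite quantisations of $S$. Choose a quantisation that loses at most $1/2$. Let $\phi$ map its cells to points so far apart that, by Fano's inequality, the entropy of the cell given $Z_a$ is at most $1/2$. Then $I(Z_a;\bar Z_{1:n})\ge I(S;\bar Z_{1:n})-1$.

Since $W$ is a function of the past, Lemma 2.2, (8) and (9) give
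$$
D_a\ge I(Z_a;\bar Z_{1:n})-I(Z_a;W)-B\log2\ge n(C_G-\epsilon/2)-2-B\log2 .
$$
This holds in every cycle, and all other $D_k$ are non-negative. Dividing by $n+L+2$ and taking $n$ large completes the proof. ∎

### C. Proof of Theorem 3.2(ii)

Assume $\epsilon<C_F$, and let $P_Y$ attain $C_F$.

*The code.* Following [9], draw independent words $c(s,u)\sim P_Y^n$ for $s\le K$ and $u\le K'$, where
$$
K=\lceil e^{nC_F}\rceil,\qquad K'=\big\lceil e^{n(\max_iI(Y;Z^i)+\epsilon/2)}\big\rceil .
$$
Let $\mathbf Z$ be the measurements of $c(S,U)$ for independent uniform $S$ and $U$.

We use the soft-covering lemma [14]: for a discrete memoryless channel and a random code whose rate exceeds the mutual information, the expected KLD of the output law from the i.i.d. output law decays exponentially in $n$. Applied to each subcode $c(s,\cdot)$, it shows that $E\,I(S;\mathbf Z^i)$ decays exponentially. Applied to the whole code, it gives $E\,I(S,U;\mathbf Z)=nI(Y;Z)-o(1)$.

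Since $I(S;\mathbf Z)\ge I(S,U;\mathbf Z)-\log K'$, for large $n$ some code satisfies
$$
I(S;\mathbf Z)-n^2\sum_iI(S;\mathbf Z^i)\ge n(C_F-\epsilon/2)-1 .
$$
As $I(S;\mathbf Z)\le\log K$, this code has $\zeta:=\sum_iI(S;\mathbf Z^i)=O(1/n)$.

*The dynamics.* Fix an integer $J>2C_F/\epsilon$. Each cycle draws a new $S$ and consists of $J$ blocks. A block has $L+1$ idle steps with a constant signal, followed by $n$ active steps that emit $c(S,U)$ with a fresh $U$. The state consists of the clock, $S$ and, during active steps only, $U$.

*The filters.* At idle steps, let $\tilde\pi^i_k$ be the prior law of $X_k$. At active steps, let it be the posterior given only the measurements of sensor $i$ in the current active stretch. Earlier measurements are independent of these and of $X_k$ given $S$. Hence $E\,D(\pi^i_k\|\tilde\pi^i_k)$ is at most the information that the earlier measurements of sensor $i$ carry about $S$, which is at most $J\zeta$. By Pinsker's inequality, the filters are $\delta$-accurate for large $n$.

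*The error.* Apply Lemma 2.2 to each active stretch $\mathbf Z_j$, with $W$ the preceding idle measurements. These are independent of everything else, and the stretches of a cycle are i.i.d. given $S$. The error in one cycle is thus at least
$$
\sum_{j=1}^JI(\mathbf Z_j;\mathbf Z_{1:j-1})-JB\log2=J\,I(S;\mathbf Z)-I(S;\mathbf Z_{1:J})-JB\log2 .
$$
Use $I(S;\mathbf Z_{1:J})\le\log K$ and divide by $J(n+L+1)$. As $n\to\infty$, the resulting bound tends to $C_F-\epsilon/2-C_F/J>C_F-\epsilon$. ∎

### D. Proof of Theorem 4.1(i)

*Reduction to a scalar inequality.* Let $K$ be the covariance of the stacked vectors $R^{-1/2}Y_k$, $k\le t$. Sums over $\lambda$ run over its $td$ eigenvalues. Put
$$
a_i=\frac{1+w_i\lambda}{1+\lambda},\qquad b_i=\frac{w_i\lambda}{1+w_i\lambda}.
$$

Let $e^i_k=(\Sigma^i_k)^{-1/2}(Z^i_k-\hat z^i_k)$. The stacked vector $e^i$ has identity covariance. It is therefore obtained from the centred, stacked vectors $R^{-1/2}Z^i_k$ by applying $O_i(K+w_i^{-1}I)^{-1/2}$ for some orthogonal $O_i$. Since $\operatorname{tr}(O_iAO_j^T)\le\operatorname{tr}A$ for $A\succeq0$,
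$$
E\,(e^i)^Te^j\le\sum_\lambda\sqrt{b_ib_j}\qquad(i\ne j).
$$

Each $Z^i_k-\bar Z_k$ is centred and independent of $(\bar Z_k,Z_{1:k-1})$. Thus $G_k(\bar Z_k-\mu_k)$ is a conditional expectation of $\sum_i\alpha_ie^i_k$, and
$$
\sum_kE\|G_k(\bar Z_k-\mu_k)\|^2\le\sum_\lambda\Big(\sum_i\alpha_i^2+\sum_{i\ne j}\alpha_i\alpha_j\sqrt{b_ib_j}\Big).
$$

Concavity of $\log\det$, with weights $w_i$, gives
$$
-2\log\det G_k\le\sum_iw_i\big[d\log(w_i^2/\alpha_i^2)+\log\det\Sigma^i_k\big].
$$
We also have
$$
\sum_k\log\det\Sigma_k^i=t\log\det R+\sum_\lambda\log(\lambda+w_i^{-1}),
$$
$$
\log\det\operatorname{Cov}(\bar Z_{1:t})=t\log\det R+\sum_\lambda\log(\lambda+1).
$$
Substituting these into the KLD between (1) and (4) yields $2\sum_kD_k\le\sum_\lambda\Phi(\lambda)$, where
$$
\Phi(\lambda)=\sum_i\alpha_i^2+\sum_{i\ne j}\alpha_i\alpha_j\sqrt{b_ib_j}-1+\sum_iw_i\log\frac{w_ia_i}{\alpha_i^2}.\tag{10}
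$$
It remains to show that $\Phi(\lambda)\le\log\mathrm{Sp}(N)$ for all $\lambda\ge0$.

*The case $N\ge3$.* By the Cauchy–Schwarz inequality, $(\sum_i\alpha_i\sqrt{b_i})^2\le\sum_i\alpha_i^2b_i/w_i$. Since $1-b_i+b_i/w_i=1/a_i$,
$$
\Phi\le\sum_iw_i\,\psi\Big(\frac{\alpha_i^2}{w_ia_i}\Big),\qquad\psi(x)=x-1-\log x .
$$
We have $a_i\in[w_i,1]$. By (3) and (5), $\psi$ equals $\log\mathrm{Sp}(1/w_i)$ at both ends of the resulting range. Convexity of $\psi$ gives
$$
\Phi\le\sum_iw_i\,\ell(-\log w_i),\qquad \ell(x)=\log\mathrm{Sp}(e^x).
$$

Differentiation gives $\ell'(x)=xm(1-m)$, where $m=1/x-1/(e^x-1)$. This $m$ is the mean of the density proportional to $e^{-xu}$ on $[0,1]$, so it decreases from $1/2$ to $0$. Hence $y\mapsto\ell(\sqrt y)$ is increasing and concave. By Jensen's inequality, it suffices to show that
$$
\sum_iw_i\log^2w_i\le\log^2N .
$$

This inequality is known [15], and we include a short proof. A maximiser over the simplex is interior, because $w\log^2w$ has infinite slope at zero. The Lagrange conditions give $w_i=e^{-1\pm s}$ for a common $s\ge0$. If two distinct values occurred, we would have
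$$
1\ge e^{-1}\big(e^s+(N-1)e^{-s}\big)\ge2\sqrt{N-1}/e>1.
$$
The maximiser is therefore uniform.

*The case $N=2$.* Let $\tau=\sqrt{b_1b_2}$ and $\Gamma=-\sum_iw_i\log a_i$. As $\lambda$ runs from $0$ to $\infty$, $\tau$ increases from $0$ to $1$ and $\Gamma$ increases from $0$ to $\eta$. Their derivatives satisfy
$$
\tau'=\frac{\tau}{2\lambda}\sum_i\frac1{1+w_i\lambda},\qquad
\Gamma'=\frac{w_1w_2}{1+\lambda}\sum_i\frac1{1+w_i\lambda},\qquad
\frac{d\Gamma}{d\tau}=2\sqrt{w_1w_2a_1a_2}.
$$
The last quantity decreases from $2\sqrt{w_1w_2}$ to $2w_1w_2$. Consequently,
$$
\Gamma\ge\eta\tau,\qquad 2w_1w_2\le\eta\le2\sqrt{w_1w_2}.\tag{11}
$$

By (6), $\alpha_1^2+\alpha_2^2=\sqrt{\eta^2+1-4w_1w_2}$. By (11), $p:=(1-\alpha_1^2-\alpha_2^2)/\eta$ therefore lies in $[0,1]$. For $u_1,u_2>0$, define
$$
\Psi(u)=u_1^2+u_2^2+2pu_1u_2-p\eta-1+\sum_iw_i\log(w_i/u_i^2).
$$
Equations (6), (10) and (11) give $\Phi\le\Psi(\alpha)$. The function $\Psi$ is convex in $(\log u_1,\log u_2)$. It is stationary at $\alpha$, because $\alpha_i^2+p\alpha_1\alpha_2=w_i$. Thus $\alpha$ minimises it.

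Put $s=1+p$ and $A=w_1^s+w_2^s+2p(w_1w_2)^{s/2}$. Evaluating $\Psi$ at $u_i^2=w_i^s/A$ gives $\Phi\le\log A$. Writing $w_{1,2}=e^{\pm x}/(2\cosh x)$ with $x\ge0$, after relabelling if necessary,
$$
A=2^{-p}\,\frac{\cosh sx+s-1}{\cosh^sx}\ \le\ (1+p)2^{-p}\ \le\ \mathrm{Sp}(2).
$$

The first inequality is a form of Bonami's two-point inequality [16]. To verify it, note that $\sinh(sx)/s=\int_0^x\cosh(su)\,du$ is log-convex in $s$. Interpolating between $s=1$ and $s=2$ gives $\sinh(sx)/s\le\sinh x\,\cosh^{s-1}x$. Integrating in $x$ gives $\cosh sx+s-1\le s\cosh^sx$. ∎

### E. Proof of Theorem 4.1(ii)

*An oscillator bank.* Fix $p\in(0,1)$ and an integer $n$. Let $F$ be block diagonal, with planar rotations through the angles $\omega_j=p\pi j/n$, $j=1,\dots,n$. Take $H=(1,0,\dots,1,0)$, $Q=n^{-3/2}I$ and $X_1\sim\mathcal N(0,I)$. Define
$$
\mathcal S(\omega)=n^{-3/2}\|H(e^{\mathrm i\omega}I-F)^{-1}\|^2=\frac1{2n^{3/2}}\sum_{j,\pm}|e^{\mathrm i\omega}-e^{\pm\mathrm i\omega_j}|^{-2}.
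$$
For $|\omega|\le p\pi$, the nearest pole gives $\mathcal S(\omega)\ge\sqrt n/(2\pi^2)$. For each fixed $\omega$ with $p\pi<|\omega|\le\pi$, we have $\mathcal S(\omega)=O(n^{-1/2})$. As $n\to\infty$, therefore,
$$
\mathcal S\to\infty\ \text{on a fraction } p \text{ of the circle},\qquad \mathcal S\to0\ \text{on the rest}.\tag{12}
$$
Write $\langle\cdot\rangle$ for the average over $\omega$, and set $\sigma^2(r)=\exp\langle\log(\mathcal S+r)\rangle$.

**Lemma E.1.** Let $\hat x_k^i$ be the Kalman prediction of $X_k$ from the past values of $Y+\nu^i$. Suppose the vectors $(\nu_k^1,\dots,\nu^N_k)$ are i.i.d., centred, exchangeable Gaussian and independent of $X$. Let each entry have variance $r>0$, and let their average $\bar\nu_k$ have variance $s$. As $k\to\infty$, the local innovation variance tends to $\sigma^2(r)$, and
$$
\operatorname{Var}(Y_k|\hat x^1_k,\dots,\hat x_k^N)+s\ \to\ \sigma^2(r)\Big\langle\frac{\mathcal S+s}{\mathcal S+r}\Big\rangle .
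$$

**Proof.** The pair $(F,H)$ is observable and $Q\succ0$. Hence the common prediction covariance $P_k$ and predictor gain $g_k$ converge, and the limiting matrix $F-gH$ is stable [17].

The average $\bar x_k$ of the predictions is the output of the same filter applied to $Y+\bar\nu$. The differences $\hat x^i_k-\bar x_k$ depend only on the processes $\nu^i-\bar\nu$, which are independent of $(X,\bar\nu)$. It thus suffices to condition on $\bar x_k$.

Put $e_k=X_k-\bar x_k$. Orthogonality for each local filter gives $\operatorname{Cov}(e_k,X_k)=P_k$, and convexity gives $\operatorname{Cov}(e_k)\preceq P_k$. It follows that $\operatorname{Cov}(e_k,\bar x_k)$ is bounded. On the other hand, since $F$ is orthogonal,
$$
\operatorname{Cov}(\bar x_k)\succeq\operatorname{Cov}(X_k)-2P_k\succeq(k-1)n^{-3/2}I-2P_k .
$$
The Gaussian conditioning formula now gives $\operatorname{Var}(Y_k|\bar x_k)=\operatorname{Var}(He_k)-o(1)$.

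The error obeys $e_{k+1}=(F-g_kH)e_k-g_k\bar\nu_k+(X_{k+1}-FX_k)$, so its covariance converges to the stationary value. In stationarity, $He_k+\bar\nu_k$ has spectral density $|\varphi|^2(\mathcal S+s)$, where
$$
\varphi(z)=\det(zI-F)/\det(zI-F+gH).
$$
The same calculation for one sensor gives the spectrum $|\varphi|^2(\mathcal S+r)$ of its innovations, which is constant. Jensen's formula gives $\langle\log|\varphi|\rangle=0$, so this constant is $\sigma^2(r)$. Both claims follow. ∎

*The information lost in one step.* Take $d=1$ and $R_i=1$, and let
$$
I_k=I(Z_k;Z_{1:k-1}|\hat x^1_k,\dots,\hat x^N_k).
$$
By (1), $2I_k$ is the logarithm of the ratio of the variances of $\bar Z_k$ given the local predictions and given the whole past. The second variance is the innovation variance for noise $1/N$. With $f=(\mathcal S+1/N)/(\mathcal S+1)\in[1/N,1]$, Lemma E.1 gives
$$
2I_k\to\log\langle f\rangle-\langle\log f\rangle .
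$$
By (12) and dominated convergence, this limit tends to $\log(1-p+pN)-p\log N$ as $n\to\infty$. By (3), we can choose $p$ and $n$ to bring it arbitrarily close to $\log\mathrm{Sp}(N)$.

For general $d$ and common covariance $R_1$, take $d$ independent banks and multiply the signal by $R_1^{1/2}$. This multiplies $I_k$ by $d$.

*Removing the benefit of memory.* Interleave $T>L+1$ independent copies of this model. The state is $(x^{(1)},\dots,x^{(T)})$, the signal is $Hx^{(1)}$, and the transition is
$$
(x^{(1)},\dots,x^{(T)})\mapsto(x^{(2)},\dots,x^{(T)},Fx^{(1)}+\text{process noise}).
$$
This is a time-invariant LGSS model, and its transition matrix is orthogonal whenever $F$ is. Each copy is measured once in every round of $T$ steps.

Apply Lemma 2.2 to round $m$. Let $W$ contain the local predictions for the first $T-L-1$ copies in this round, together with all earlier measurements of the remaining copies. Independence of the copies shows that the error in the round is at least
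$$
(T-L-1)I_m-B\log2 .
$$
Dividing by $T$, averaging over rounds and taking $T$ large proves the theorem. ∎

### F. Proof of Proposition 4.2 and the quad-term comparison

*Rotated sensors.* Label the sensors $\pm$. Here $R=cI$ with $c=(1-\rho^2)/2$. Let the first signal coordinate come from the oscillator bank, and let the second be independent white Gaussian noise of variance $v$.

Omitting time indices and using subscripts for coordinates, put
$$
Z_1^\pm\mp\frac{\rho}{v+1}Z_2^\pm=Y_1+\nu^\pm .
$$
The process $Z_2^\pm$ is independent of the oscillator state and $\nu^\pm$, so the local oscillator filter uses only this combination. The local prediction of the white coordinate is zero. The noises $\nu^\pm$ have equal variances, so Lemma E.1 applies, with $s\to1/2$ as $v\to\infty$.

Keeping only the first coordinate of $\bar Z_k$ gives
$$
\liminf_k2I_k\ge\log\frac{\sigma^2(r)\langle(\mathcal S+s)/(\mathcal S+r)\rangle-s+c}{\sigma^2(c)} .
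$$
By (12), $\sigma^2(c)\to\infty$ as $n\to\infty$, and the ratio tends to $(r/c)^{1-p}\,[p+(1-p)s/r]$. Letting $p\to0$ and then $v\to\infty$ gives $1/(1-\rho^2)$. The interleaving argument of Appendix E completes the proof. ∎

*The quad-term.* Consider the oscillator bank with two identical unit-variance sensors. The quad-term update is $p(\Delta_k)\,\mathcal N(\bar Z_k;H\bar x_k,HP_kH^T+\frac12)$. By Lemma E.1 and its proof,
$$
2D_k\to\log\frac{\sigma^2(1)-1/2}{\sigma^2(1/2)}+\frac{\sigma^2(1)\langle f\rangle}{\sigma^2(1)-1/2}-1 .
$$
By (12), this tends to $(1-p)(\log2-\frac12)$ as $n\to\infty$. Letting $p\to0$ gives the value in Section V.
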